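# The Price of Observing Only the Winner in $m$-Set Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$-set adversarial bandits in which the learner earns the sum of the rewards of its arms but sees only the index and reward of a Plackett–Luce winner. The regret is known to be linear in this model, but the known slope is below $1/16$ and vanishes as the number $K$ of arms grows. We prove that the optimal slope is $m/4-\Theta(\sqrt m)$ for all $K\ge 2m$, and that the optimal approximation ratio is $\Theta(1/\sqrt m+m/K)$. When $m$ and $K/m$ are large, a square law holds: if the best set earns a fraction $v$ of the largest conceivable reward, the learner can secure a fraction $v^2$ and no more. The lower bounds rest on an explicit family of binary rewards whose feedback law is affine in a parameter, while the mean reward is not.

## 1 INTRODUCTION

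In an $m$-set adversarial bandit, a learner repeatedly picks $m$ out of $K$ base arms and earns the sum of their rewards. Cesa-Bianchi and Papini (2026) added a *winner* to this problem: one of the played arms, drawn with probability proportional to its reward. If the winner's index is revealed together with the sum, they show that the minimax regret over $T$ rounds is $\widetilde\Theta(m\sqrt{KT})$. If the learner sees only the index and the reward of the winner, they show that the regret is linear. We call this second model WO (Winner Only). It describes a platform that records which item of a slate was chosen and how much it was liked.

Their linear bound leaves the size of the loss open. A set can earn up to $m$ per round, while their slope is below $1/16$ and, as they point out, tends to zero when $K/m^2\to\infty$. The bound is thus compatible with the winner being an almost perfect substitute for the sum on large catalogs. It is equally compatible with the winner being useless.

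Our main result determines the minimax regret $R_T^*$ of WO up to the constant in its second-order term. For a universal $c_0>0$ and all $K\ge 2m\ge 6$,

$$
\frac m4-\sqrt m\;\le\;\frac{R_T^*}{T}\;\le\;\frac m4-c_0\sqrt m+2+O_{K,m}(T^{-1/3}).
$$

So, for large $m$, hiding the sum costs a quarter of the reward range, whatever the size of the catalog. If the winner's reward is also hidden, the slope is $m/4+O(1)$. Seeing that reward is therefore worth $\Theta(\sqrt m)$ per round.

We also determine how much reward can be secured. An efficient algorithm earns at least a fraction $1/(1+\sqrt m)$ of the reward of the best set, for every $K$. Up to a constant factor, no learner beats the better of this algorithm and uniform play. The same algorithm attains the square law, whose worst point $v=1/2$ explains the constant $1/4$. Table 1 summarizes the results.

| Feedback | Regret per round, $T\to\infty$ | Best ratio | Reference |
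|---|---|---|---|
| Winner index + sum | $0$ | $1$ | Cesa-Bianchi and Papini, Thm. 1 |
| Winner index + winner reward | $\ge s_{K,m}$, with $s_{K,m}<\frac1{16}$ and $s_{K,m}\to0$ as $K\to\infty$ | | Cesa-Bianchi and Papini, Thm. 3 |
| Winner index + winner reward | $\frac m4-\Theta(\sqrt m)$ | $\Theta\big(\frac1{\sqrt m}+\frac mK\big)$ | **This paper** (Thms. 1–4) |
| Winner index | $\frac m4+O(1)$ | $\frac mK$ | **This paper** (Thm. 5) |

*Table 1: Results for the sum-of-rewards utility with $K\ge2m$ and large $m$.*

**Technical challenges.** Rescaling all rewards does not affect the winner's index, but it shows in the winner's reward. The natural alternative is to use binary rewards and rescale the *density* of the ones. This hides the scale only approximately, and any discrepancy is detected as $T\to\infty$. We obtain exact indistinguishability by randomizing the density with a truncated Pareto law (Lemma 3). A cancellation between two mixtures then gives an error term of order $\sqrt m$. To match this term, the learner must recognize the instances on which our first algorithm is nearly at its worst. It does so by playing hybrids of two sets, in which about $\sqrt m$ arms are exchanged.

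## 2 RELATED WORKS

Adversarial $m$-set bandits have $\sqrt T$ regret when the learner observes all played rewards (Audibert et al., 2014), their sum (Bubeck et al., 2012; see Bacchiocchi et al., 2026, for an efficient algorithm), or the reward of a uniformly drawn played arm (Alatur et al., 2020).

To our knowledge, the only earlier result on WO is Theorem 3 of Cesa-Bianchi and Papini (2026). For $m\ge3$ and $K\ge2m$, it gives $R_T^*\ge s_{K,m}T$ with

$$
s_{K,m}=\frac{\min\{4(K-2-m),\,(m-2)(m-1)\}}{8\big(4(K-2)+(m-2)(m-1)\big)}.
$$

We follow their strategy of comparing reward distributions that induce the same feedback. In their construction the two optimal sets differ in one arm, whereas in ours they are disjoint. Han et al. (2021) use exactly matched mixtures for combinatorial bandits with non-linear utilities. The general theory of what a learner can secure when the feedback does not identify its payoff is due to Rustichini (1999); see also Lugosi et al. (2008).

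For binary rewards, the probability that an arm wins with reward one is its marginal contribution to the score of Proportional Approval Voting (PAV). Lackner and Skowron (2020) prove that a PAV committee of size $m$ has at least a fraction $1/(2+\sqrt m)$ of the optimal utilitarian welfare. The Cauchy–Schwarz step in our Theorem 1 is an online version of their argument. They also prove that no proportional rule guarantees more than about $2/\sqrt m$, and Bertsimas et al. (2011) obtain a similar price for proportional fairness. Those limitations come from a fairness requirement. Ours are information-theoretic and apply to every learner.

**Notation.** Let $[K]=\{1,\dots,K\}$. For $r\in\mathbb R^K$ and $S\subseteq[K]$, let $r(S)=\sum_{i\in S}r(i)$. We write $\mathbf 1$ for the all-ones vector, $\circ$ for the elementwise product, and $\mathbb I\{\cdot\}$ for an indicator. We set $0/0=0$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal unless subscripts say otherwise.

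## 3 PROBLEM STATEMENT

An oblivious adversary fixes $r_1,\dots,r_T\in[0,1]^K$. In round $t$, the learner plays a set $S_t\subseteq[K]$ of size $m<K$. The winner $I_t$ equals $i\in S_t$ with probability $r_t(i)/r_t(S_t)$, and is uniform on $S_t$ if $r_t(S_t)=0$. In the WO model, the learner observes only $Y_t=(I_t,r_t(I_t))$. Define

$$
G_T=\mathbb E\sum_{t=1}^Tr_t(S_t),\qquad G_T^*=\max_{|S|=m}\sum_{t=1}^Tr_t(S),\qquad R_T=G_T^*-G_T,
$$

and let $S^*$ attain the maximum. The minimax regret $R_T^*$ is the infimum over learners of the supremum of $R_T$ over reward sequences.

We use two further criteria.

- The *optimal ratio* $\alpha^*$ is the supremum of the $\alpha$ for which some learner has $G_T\ge\alpha G_T^*-o(T)$, uniformly over sequences.
- For $v\in(0,1]$, the *securable value* $V(v)$ is the supremum of the $u$ for which some learner has $G_T\ge umT-o(T)$, uniformly over sequences with $G_T^*\ge vmT$.

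Note that $\alpha^*v\le V(v)\le v$.

Two distributions on $[0,1]^K$ are *equivalent* if they induce the same law of the feedback for every $m$-set. If rewards are drawn i.i.d. from equivalent distributions, then by induction on $t$ the learner's actions have the same law under both.

## 4 REGRET IN THE WO MODEL

### 4.1 Algorithm

Algorithm 1 modifies OSMA-W (Cesa-Bianchi and Papini, 2026) in two ways. First, the winner is credited with a function $\phi$ of its own reward, since the sum is unavailable. Second, sets are drawn by dependent rounding, as in Uchiya et al. (2010). Given $z\in[0,1]^K$ with $\sum_iz(i)=m$, dependent rounding (Gandhi et al., 2006) efficiently samples an $m$-set $X$ with

$$
\Pr(i\in X)=z(i),\qquad \Pr(i,j\in X)\le z(i)z(j)\quad(i\ne j).\tag{1}
$$

> **Algorithm 1.** Input: $\epsilon\in(0,1/4]$ and $\phi:[0,1]\to[0,1]$.
> Set $\eta=\epsilon m/K$ and $x_1=(m/K)\mathbf 1$. For $t=1,\dots,T$:
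> 1. Let $z_t=(1-\epsilon)x_t+\eta\mathbf 1$.
> 2. Draw $X_t$ by dependent rounding of $z_t$, play it, and observe $(I_t,r_t(I_t))$.
> 3. Let $\widehat g_t(i)=\phi(r_t(I_t))\,\mathbb I\{I_t=i\}/z_t(i)$.
> 4. Let $x_{t+1}$ be the relative-entropy projection of $x_t\circ e^{\eta\widehat g_t}$ onto $\{x\in[0,1]^K:\sum_ix(i)=m\}$.

For later use, we allow each round to be given to Algorithm 1 only with probability $\kappa$, independently of the past. In the other rounds we set $\widehat g_t=0$. Unless stated otherwise, $\kappa=1$.

### 4.2 Regret Upper Bounds

Condition on the past. Let $h_t(i)$ be the probability that $i$ wins when $X_t$ is played, given that $i\in X_t$. Define

$$
g_t(i)=\phi(r_t(i))\,h_t(i),\qquad b_t=\frac{\langle z_t,r_t\rangle}{m},\qquad \beta_T=4\sqrt{2KT\ln(K/m)}.
$$

Then $mb_t$ is the expected reward of $X_t$, and $\langle z_t,g_t\rangle\le1$ is the expected credit of its winner.

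**Lemma 1.** *For all $t$ and $i$, we have $h_t(i)\ge r_t(i)/m$ and $h_t(i)\ge r_t(i)/(r_t(i)+mb_t)$.*

*Proof.* Assume $r_t(i)>0$, so that $h_t(i)=\mathbb E[r_t(i)/r_t(X_t)\mid i\in X_t]$. The first bound follows from $r_t(X_t)\le m$. By (1), $\mathbb E[r_t(X_t)\mid i\in X_t]\le r_t(i)+mb_t$, and Jensen's inequality gives the second. ∎

The estimates $\widehat g_t$ are not unbiased for the rewards, but the algorithm has small regret with respect to the credits $g_t$. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\kappa T\ge8K\ln(K/m)$ and $\epsilon=\sqrt{K\ln(K/m)/(2\kappa T)}$. For every $m$-set $S$,*

$$
\mathbb E\sum_{t=1}^Tg_t(S)\le\mathbb E\sum_{t=1}^T\langle z_t,g_t\rangle+\frac{\beta_T}{\sqrt\kappa}.
$$

**Theorem 1.** *Let $T\ge8K\ln(K/m)$, let $\epsilon$ be as in Lemma 2, and assume $\phi(r)\ge r$ for all $r$. Then Algorithm 1 satisfies*

$$
R_T\le\frac{(m+1)^2}{4m}(T+\beta_T)\qquad\text{and}\qquad G_T\ge\frac{(G_T^*)^2}{m(T+\beta_T)}-\frac{G_T^*}{m}.
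$$

*If $\phi(r)=r$, it also satisfies $G_T\ge G_T^*/(1+\sqrt m)-\beta_T$.*

*Proof.* Let $\Gamma=\mathbb E\sum_tg_t(S^*)$. By the Cauchy–Schwarz inequality and Lemma 1,

$$
(G_T^*)^2\le\Big(\mathbb E\sum_t\sum_{i\in S^*}\frac{r_t(i)^2}{r_t(i)+mb_t}\Big)\Big(\mathbb E\sum_t\sum_{i\in S^*}\big(r_t(i)+mb_t\big)\Big)\le\Gamma\,(G_T^*+mG_T).\tag{2}
$$

Lemma 2 gives $\Gamma\le T+\beta_T$, which proves the second claim. By (2) and the AM–GM inequality,

$$
(m+1)G_T^*\le\frac{(m+1)^2}{4}\Gamma+G_T^*+mG_T,
$$

which proves the first.

If $\phi(r)=r$, the winner's credit is at most the sum of the played rewards. Hence $\Gamma\le y:=G_T+\beta_T$, and $(G_T^*)^2\le y(G_T^*+my)$. This is impossible if $y<G_T^*/(1+\sqrt m)$, because $(1+\sqrt m)+m\le(1+\sqrt m)^2$. ∎

The slope in Theorem 1 is at most $m/4+3/4$. It can be lowered by order $\sqrt m$.

**Theorem 2.** *There is a universal constant $c_0>0$ such that, for all $K>m$, some learner for WO satisfies*

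$$
R_T\le\Big(\frac m4-c_0\sqrt m+2\Big)T+O_{K,m}(T^{2/3}).
$$

*Proof Sketch.* We run Algorithm 1 with $\phi(r)=(1+r)/2$ and track the slack in its analysis. The slack is small only in two kinds of rounds. In the first, almost all arms of $S^*$ have reward close to one. In the second, both $S^*$ and $X_t$ earn almost nothing. We design an estimable loss on $m$-sets such that any set doing as well as $S^*$ in this loss earns almost as much, up to order $\sqrt m$ times the slack. A second learner minimizes this loss, and we follow it in a fraction of order $1/\sqrt m$ of the rounds. Its extra regret is paid for by the slack, so those rounds no longer cost $m/4$ each. The complete proof is in Appendix B. ∎

### 4.3 Regret Lower Bound

The following family underlies all our lower bounds for WO. Let $\delta\in(0,1)$, let $p\in[\delta,1]^K$ be a *profile*, and let $\gamma\in[0,\delta]$. Set

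$$
c=\frac{\gamma}{1-\gamma},\qquad p^\gamma(i)=\frac{p(i)-\gamma}{1-\gamma}=(1+c)p(i)-c .
$$

Draw $\Lambda\in[0,1]$ with $\Pr(\Lambda\ge x)=(1+cx)^{-(m+1)}$ for $x\in[0,1]$. Given $\Lambda$, draw independent rewards $r(i)\sim\mathrm{Ber}(\Lambda p^\gamma(i))$. Let $D_\gamma(p)$ be the law of $r$.

**Lemma 3.** *Under $D_\gamma(p)$, the law of the feedback of every $m$-set is an affine function of $\gamma$. Moreover,*

$$
\mathbb E\,r(i)=(p(i)-\gamma)\,\psi(\gamma),\qquad\text{where}\quad\psi(\gamma)=\frac1m\sum_{l=0}^{m-1}(1-\gamma)^l\le\min\Big\{1,\frac1{m\gamma}\Big\}.
$$

*Proof.* Fix an $m$-set $S$ and $i\in S$. Apply the identity $1/(1+N)=\int_0^1(1-u)^N\,du$ with $N=r(S\setminus\{i\})$, and substitute $x=u\Lambda$:

$$
\Pr(Y=(i,1)\mid\Lambda)=p^\gamma(i)\int_0^\Lambda\prod_{j\in S\setminus\{i\}}\big(1-xp^\gamma(j)\big)\,dx .
$$

The product has $m-1$ factors, so averaging over $\Lambda$ gives

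$$
\Pr(Y=(i,1))=p^\gamma(i)\int_0^1\prod_{j\in S\setminus\{i\}}\frac{1-xp^\gamma(j)}{1+cx}\;\frac{dx}{(1+cx)^2}.
$$

Now let $z=(1+c)x/(1+cx)$, which maps $[0,1]$ onto itself. Each factor of the product equals $1-zp(j)$, and $dz=(1+c)\,dx/(1+cx)^2$. Therefore

$$
\Pr(Y=(i,1))=(p(i)-\gamma)\int_0^1\prod_{j\in S\setminus\{i\}}\big(1-zp(j)\big)\,dz,
$$

which is affine in $\gamma$. The outcomes $(i,0)$ occur only when $r(S)=0$, so they share the remaining probability equally. Finally, $\mathbb E\Lambda=\int_0^1(1+cx)^{-(m+1)}dx=(1-\gamma)\psi(\gamma)$. ∎

Consequently, for every $\lambda\in(0,1)$,

$$
P(p):=(1-\lambda)D_0(p)+\lambda D_\delta(p)\quad\text{is equivalent to}\quad Q(p):=D_{\lambda\delta}(p).\tag{3}
$$

The mean of arm $i$ lies in $[(1-\lambda)p(i),\,p(i)]$ under $P(p)$, but is at most $p(i)/(m\lambda\delta)$ under $Q(p)$. The learner therefore cannot tell rich rounds from poor rounds with the same profile.

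**Theorem 3.** *Let $m\ge3$, $K\ge2m$, and $T\ge1$. For every learner in the WO model, there is a sequence of binary rewards such that*

$$
R_T\ge\max\Big\{\frac m4-\sqrt m,\ \frac{m-2}{64}\Big\}\,T .
$$

*Proof Sketch.* We fix two disjoint groups of $m$ arms. In each round, a fair coin decides which group is favored by the profile. In one model, the rounds favoring the first group are rich and the others are poor. In the other model, the roles are reversed. By (3), the models are equivalent. The better group earns about $m/2$ per round, while the learner earns about $m/4$ on average over the two models. The obstacle is the poor component $\lambda D_\delta$ of $P$. We show that $Q$ contains almost all of this component, so it can be subtracted from both sides. The complete proof is in Appendix C. ∎

**Remark.** Already $(m-2)/64$ exceeds $s_{K,m}$ for all $m\ge3$ and $K\ge 2m$. The condition $m\ge3$ is needed because reward differences can be estimated from pairs: when $\{i,j\}$ is played, $r_t(I_t)(\mathbb I\{I_t=i\}-\mathbb I\{I_t=j\})$ has mean $r_t(i)-r_t(j)$.

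## 5 RELATED CRITERIA AND MODELS

We now turn to multiplicative guarantees, and then to weaker feedback. Complete proofs are in Appendix D.

**Theorem 4.** *In the WO model with $K\ge2m$,*

$$
\max\Big\{\frac1{1+\sqrt m},\frac mK\Big\}\le\alpha^*\le\frac{11}{\sqrt m}+\frac{3m}K .
$$

*Moreover, uniformly in $v\in(0,1]$,*

$$
V(v)=v^2+O\Big(m^{-1/3}+\frac mK\Big)\qquad\text{and}\qquad V(v)=\Theta\Big(v^2+\frac v{\sqrt m}+\frac{vm}K\Big).
$$

*Proof Sketch.* The guarantees come from Theorem 1 and from uniform play. For the converse, we split the arms into groups, each favored independently with probability about $v$. A round is rich exactly when a secret group is favored. That group earns about $v$ per arm, and every other group earns about $v^2$. ∎

**Theorem 5.** *Consider the variant of WO in which only $I_t$ is observed. For $K\ge2m$ and $T\ge8K\ln(K/m)$,*

$$
\frac m4\,T\le R_T^*\le\frac{(m+1)^2}{4m}(T+\beta_T).
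$$

*The optimal ratio in this variant is $\alpha^*=m/K$.*

The winner's reward thus changes the additive regret only at second order. For the ratio it is essential: without it, no learner improves on uniform play.

## 6 CONCLUSION

The linear lower bound of Cesa-Bianchi and Papini (2026) can be raised to a slope of $m/4-\Theta(\sqrt m)$, and no further. We have not determined the constant in the second-order term, and our value of $c_0$ is very small. The constant in the optimal ratio is also open. Algorithm 1 is efficient, but the learner of Theorem 2 enumerates all $m$-sets, and its $T^{2/3}$ term grows with $\binom Km$. We do not know whether the gain of order $\sqrt m$ can be achieved with polynomial resources. Finally, our lower bounds do not cover $m<K<2m$.

## A Proof of Lemma 2

We use the standard bound for entropic mirror ascent on $m$-sets (Audibert et al., 2014; for the version with gains, see Cesa-Bianchi and Papini, 2026, Appendix A). If $0\le\eta\widehat g_t(i)\le1$ for all $t$ and $i$, then for every $m$-set $S$,

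$$
\sum_t\widehat g_t(S)\le\frac{m\ln(K/m)}\eta+\sum_t\langle x_t,\widehat g_t\rangle+\eta\sum_t\sum_ix_t(i)\widehat g_t(i)^2 .
$$

The condition holds because $z_t(i)\ge\eta$. Let $L=K\ln(K/m)$. Multiply by $1-\epsilon$, and use $(1-\epsilon)x_t(i)\le z_t(i)$ and $z_t(i)\widehat g_t(i)\le1$:

$$
(1-\epsilon)\sum_t\widehat g_t(S)\le\frac L\epsilon+\sum_t\langle z_t,\widehat g_t\rangle+\eta\sum_t\sum_i\widehat g_t(i).
$$

Given the past, $\widehat g_t$ has mean $\kappa g_t$. Let $\Gamma=\max_S\mathbb E\sum_tg_t(S)$ and $W=\mathbb E\sum_t\langle z_t,g_t\rangle\le T$. Averaging over all $m$-sets shows that $\mathbb E\sum_t\sum_ig_t(i)\le(K/m)\Gamma$. Taking expectations for the maximizing $S$ thus gives

$$
(1-2\epsilon)\Gamma\le W+\frac{L}{\kappa\epsilon}.
$$

Since $\epsilon\le1/4$, we have $1/(1-2\epsilon)\le1+4\epsilon\le2$. Hence $\Gamma\le W+4\epsilon T+2L/(\kappa\epsilon)=W+\beta_T/\sqrt\kappa$. ∎

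## B Proof of Theorem 2

For $m<32$, the claim follows from Theorem 1 as long as $c_0\le1/5$. Assume $m\ge32$, and let $\tau=1/\sqrt m$ and $\phi(r)=(1+r)/2$. In Steps 1–4 we fix a round, condition on the past, and drop the index $t$. Recall that $X$ is the set drawn by Algorithm 1.

**Step 1 (slack).** For an $m$-set $S$, let

$$
H(S)=\sum_{i\in S}r(i)h(i),\qquad F(S)=\sum_{i\in S}(1-r(i))h(i).
$$

Let $w=\sum_iz(i)(1-r(i))h(i)$, which is the mean of $1-r(I)$ when $X$ is played. Then $g(S)=H(S)+F(S)/2$ and $\langle z,g\rangle=1-w/2$. By the first bound in Lemma 1,

$$
\sum_{i\in S}r(i)(1-r(i))\le mF(S),\qquad\mathbb E\sum_{i\in X}r(i)(1-r(i))\le mw.\tag{4}
$$

Let $a=r(S^*)/m$ and $\bar b=b+1/m$. Define the *slack*

$$
\sigma=\frac{H(S^*)}4+\frac{F(S^*)+w}8+\bar b-a .
$$

Rearranging gives

$$
a-b=\frac14+\frac1m-\sigma+\frac{g(S^*)-\langle z,g\rangle}4.\tag{5}
$$

The second bound in Lemma 1 implies $h(i)\ge r(i)/(m\bar b)$. Hence $H(S^*)\ge a^2/\bar b$ and $H(S^*)+F(S^*)\ge a/\bar b$. Since $a^2/(4\bar b)+\bar b-a\ge0$, we obtain

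$$
F(S^*)+w\le8\sigma,\qquad\sigma\ge\frac{a+a^2}{8\bar b}+\bar b-a=\frac{(a-2\bar b)^2}{4\bar b}+\frac{a(1-a)}{8\bar b}.\tag{6}
$$

Call the round *low* if $\bar b\le1/16$, and *high* otherwise. In a low round, (6) gives $\sigma\ge a/(16\bar b)+\bar b$, so

$$
a\le\sigma,\qquad b\le\sigma,\qquad\sqrt a\le2\sigma.\tag{7}
$$

In a high round, $b\ge1/32$. If $a\le\bar b$, then (6) gives $\sigma\ge\bar b/4\ge1/64$. If $a>\bar b$, it gives $\sigma\ge(1-a)/8$. In both cases,

$$
1-a\le64\sigma.\tag{8}
$$

**Step 2 (an estimable loss).** For each pair $(S,X)$, fix a bijection $\pi:S\to X$ that is the identity on $S\cap X$. For $q\in[0,1]$, let $U\subseteq S$ contain each arm independently with probability $1-q$. The *hybrid* $M_q=U\cup\pi(S\setminus U)$ is a disjoint union, and hence an $m$-set. With expectations over $X$, $U$, and the winner, define

$$
A(S)=\mathbb E[r(I)]\ \text{ when }M_\tau\text{ is played},\qquad B(S)=\mathbb E\big[r(I)\,\mathbb I\{I\in U\}\big]\ \text{ when }M_{1/2}\text{ is played},
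$$

and

$$
\ell(S)=A(S)-B(S)+\frac{96}{\tau}F(S).
$$

We claim that $B(S)\le A(S)$, so that $\ell(S)\ge0$. Fix $X$ and the set $U$ used for $M_\tau$. Generate the set $U'$ used for $M_{1/2}$ by keeping each arm of $U$ with probability $1/(2(1-\tau))$. Let $D=r(\pi(S\setminus U))$ and, for $J\subseteq U$,

$$
f(J)=\frac{\sum_{i\in J}r(i)^2}{r(J)+D}.
$$

Then $A(S)\ge\mathbb Ef(U)$. Also $B(S)\le\mathbb Ef(U')$, because $\pi(S\setminus U')\supseteq\pi(S\setminus U)$. Given its size, $U'$ is a uniform subset of $U$. It therefore suffices to show that deleting a uniformly random element from a nonempty set $J$ does not increase $f$ on average.

Let $\theta=f(J)$ and $N=r(J)+D$. If $N=r(i)$ for some $i\in J$, no deletion increases $f$. Otherwise $\theta\le\max_{i\in J}r(i)<N$, and

$$
f(J\setminus\{i\})-\theta=\frac{r(i)(\theta-r(i))}{N-r(i)}\le\frac{r(i)(\theta-r(i))}{N-\theta},
$$

whatever the sign of $\theta-r(i)$. The numerators sum to $-\theta D\le0$, which proves the claim.

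**Step 3 (the loss in high rounds).** Consider a high round. Fix $S$ and let $s=r(S)/m$. By (1), $\mathrm{Var}\,r(X)\le mb$.

For the hybrid $M_\tau$, let $Z=r(\pi(S\setminus U))$. Conditioning on $X$ shows that $\mathbb EZ=\tau mb$ and $\mathrm{Var}\,Z\le2\tau mb$. By Chebyshev's inequality,

$$
\Pr(Z<\tau mb/2)\le\frac8{\tau mb}\le256\tau .
$$

Outside this event, $r(M_\tau)\ge\tau m/64$, and the conditional mean of $1-r(I)$ is $\sum_{i\in M_\tau}r(i)(1-r(i))/r(M_\tau)$. By (4), this numerator has expectation at most $mF(S)+\tau mw$. Hence

$$
1-A(S)\le256\tau+\frac{64}{\tau}F(S)+64w.\tag{9}
$$

For the hybrid $M_{1/2}$, let $Z_0=r(U)$, $Z_1=r(\pi(S\setminus U))$, and $Z_2=\sum_{i\in U}r(i)(1-r(i))$. Then $B(S)=\mathbb Eu$, where $u=(Z_0-Z_2)/(Z_0+Z_1)\in[0,1]$. The definition of $u$ gives

$$
u\,\frac{m(s+b)}2-\frac{ms}2=(1-u)\Big(Z_0-\frac{ms}2\Big)-u\Big(Z_1-\frac{mb}2\Big)-Z_2 .
$$

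The two terms in large parentheses are centered, with variances at most $m/4$ and $m/2$. By (4), $\mathbb EZ_2\le mF(S)/2$. Dividing by $m(s+b)/2\ge m/64$ yields

$$
\Big|B(S)-\frac s{s+b}\Big|\le80\tau+32F(S).\tag{10}
$$

**Step 4 (the loss controls the reward).** We show that, in every round and for every $S$, with $s=r(S)/m$,

$$
\frac{a-s}{35}\le\ell(S)-\ell(S^*)+\frac{1600\,\sigma}{\tau}+416\tau.\tag{11}
$$

In a low round, the winner's reward is at most $\min\{1,r(M_\tau)\}$. So, by (7),

$$
A(S^*)\le\min\{1,ma\}+\tau mb\le\frac{\sqrt a+b}\tau\le\frac{3\sigma}\tau .
$$

With (6), this gives $\ell(S^*)\le771\sigma/\tau$. Since $\ell(S)\ge0$ and $a\le\sigma$, inequality (11) follows.

In a high round, (9), (10), and $A(S^*)\le1$ give

$$
\ell(S)\ge\frac b{s+b}-336\tau-64w,\qquad\ell(S^*)\le\frac b{a+b}+80\tau+\frac{128}{\tau}F(S^*).
$$

Using $1/32\le b\le1$ and (8),

$$
\frac b{s+b}-\frac b{1+b}\ge\frac{b(1-s)}{(1+b)^2}\ge\frac{a-s}{35},\qquad\frac b{a+b}-\frac b{1+b}\le1-a\le64\sigma .
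$$

By (6), $64\sigma+64w+128F(S^*)/\tau\le1600\sigma/\tau$. Combining these bounds proves (11).

**Step 5 (the learner).** Let $C=56000$, $\omega=\tau/(C+\tau)$, $\xi=T^{-1/3}$, and $M=\binom Km$. We may assume that $T$ is large in terms of $K$ and $m$. The learner maintains Algorithm 1 and a distribution $y_t$ on $m$-sets. In each round, independently, it does one of the following.

- With probability $\kappa=(1-\xi)(1-\omega)$, it gives the round to Algorithm 1.
- With probability $(1-\xi)\omega$, it plays a set drawn from $y_t$.
- With probability $\xi$, it draws a uniform $m$-set $S$ and runs one of three tests, chosen uniformly.

The three tests are these.

1. Play $M_\tau$ and record $r_t(I_t)$.
2. Play $M_{1/2}$ and record $-r_t(I_t)\,\mathbb I\{I_t\in U\}$.
3. Draw $i\in S$ uniformly, play a set drawn from the law of $X_t$ conditioned on containing $i$, and record $(96m/\tau)(1-r_t(I_t))\,\mathbb I\{I_t=i\}$.

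The means of the three records sum to $\ell_t(S)$. In a test round, let $\widehat\ell_t(S)$ be $3M/\xi$ times the record. All other entries of $\widehat\ell_t$, and all entries in other rounds, are zero. Given the past, $\widehat\ell_t$ is unbiased for $\ell_t$, and $\mathbb E\|\widehat\ell_t\|_2^2=O_{K,m}(1/\xi)$.

We update $y_t$ by projected gradient descent on the simplex. With step size $\eta'$, its regret against any fixed point is at most $1/\eta'+(\eta'/2)\sum_t\|\widehat\ell_t\|_2^2$ (Zinkevich, 2003). Taking $\eta'=T^{-2/3}$ gives

$$
\mathbb E\sum_t\big(\langle y_t,\ell_t\rangle-\ell_t(S^*)\big)\le O_{K,m}(T^{2/3}).
$$

Let $\Sigma=\mathbb E\sum_t\sigma_t$, and let $s_t$ be the mean of $r_t(S)/m$ under $S\sim y_t$. By (5) and Lemma 2,

$$
\mathbb E\sum_t(a_t-b_t)\le\Big(\frac14+\frac1m\Big)T-\Sigma+O_{K,m}(\sqrt T).
$$

By (11) and the bound on gradient descent,

$$
\mathbb E\sum_t(a_t-s_t)\le\frac{C\,\Sigma}\tau+C\tau T+O_{K,m}(T^{2/3}).
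$$

Weight these two bounds by $1-\omega$ and $\omega$. Since $\omega C/\tau=1-\omega$, the terms in $\Sigma$ cancel, and $\omega C\tau=(1-\omega)/m$. The test rounds cost at most $m\xi T$ in expectation. Therefore

$$
R_T\le(1-\omega)\Big(\frac m4+2\Big)T+O_{K,m}(T^{2/3}).
$$

Finally, $\omega m/4\ge\sqrt m/(4(C+1))$, so the theorem holds with $c_0=1/(4(C+1))$. ∎

## C Proof of Theorem 3

Fix $\delta,\lambda\in(0,1)$.

**Step 1 (profiles).** Partition $[K]$ into sets $\mathcal H$ and $\mathcal L$ of size $m$ and a possibly empty remainder $\mathcal E$. Let the profile $p$ equal $1$ on $\mathcal H$, $\delta$ on $\mathcal L$, and a common value drawn uniformly from $[\delta,1]$ on $\mathcal E$. Write $D_\gamma$, $P$, and $Q$ for the averages of $D_\gamma(p)$, $P(p)$, and $Q(p)$ over this draw. By (3), $P$ and $Q$ are equivalent.

By Lemma 3, under every $D_\gamma$ the mean of an $\mathcal H$-arm exceeds that of an $\mathcal L$-arm by $(1-\delta)\psi(\gamma)$. The mean of an $\mathcal E$-arm is the midpoint of these two means.

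**Step 2 (a common part of $P$ and $Q$).** Set

$$
\gamma=\lambda\delta,\qquad c=\frac\gamma{1-\gamma},\qquad c_1=\frac\delta{1-\delta},\qquad\theta=\frac{\delta-\gamma}{1-\gamma}.
$$

Note that $c\le c_1$ and $c/c_1=\lambda(1-\theta)$. Let $\mu$ and $\mu_1$ be the laws of $\Lambda$ under $D_\gamma$ and $D_\delta$. Let $N_{x,u}$ be the product of Bernoulli laws with means $x$ on $\mathcal H$, $0$ on $\mathcal L$, and $xu$ on $\mathcal E$. Then

$$
D_\delta=\int\mu_1(dx)\int_0^1N_{x,u}\,du .
$$

The restriction of $Q=D_\gamma$ to the event $r(\mathcal L)=0$ is

$$
\int(1-\theta x)^m\mu(dx)\;\frac1{1-\theta}\int_\theta^1N_{x,u}\,du .
$$

We claim that

$$
(1-\theta x)^m\mu(dx)\ge\frac c{c_1}\,\mu_1(dx).\tag{12}
$$

The function $(1-\theta x)(1+c_1x)$ is concave and agrees with $1+cx$ at $x=0$ and at $x=1$. Hence $(1-\theta x)/(1+cx)\ge1/(1+c_1x)$ on $[0,1]$. For the densities on $(0,1)$, this gives

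$$
(1-\theta x)^m\frac{(m+1)c}{(1+cx)^{m+2}}\ge\frac{(m+1)c}{(1+c_1x)^{m+2}}.
$$

For the atoms at $1$, it gives $(1-\theta)^m(1+c)^{-(m+1)}\ge(1+c_1)^{-(m+1)}$. This proves (12).

Consequently, the measure

$$
\nu=\lambda\int\mu_1(dx)\int_\theta^1N_{x,u}\,du
$$

satisfies both $\nu\le Q$ and $\nu\le\lambda D_\delta\le P$. Its total mass is $|\nu|=\lambda(1-\theta)$, so $1-|\nu|=(1-\lambda)/(1-\lambda\delta)$.

**Step 3 (cancellation).** Define the probability distributions

$$
P'=\frac{P-\nu}{1-|\nu|},\qquad Q'=\frac{Q-\nu}{1-|\nu|}.
$$

They are equivalent, because the feedback law is linear in the reward distribution. Under $\nu$, the integral of an $\mathcal E$-reward is at least the midpoint of the integrals of an $\mathcal H$-reward and an $\mathcal L$-reward, since $u$ has average $(1+\theta)/2\ge1/2$. So, under both $P'$ and $Q'$, the mean of an $\mathcal E$-arm is at most the corresponding midpoint.

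Consider the mean of an $\mathcal H$-arm minus the mean of an $\mathcal L$-arm. Let $\Delta_\lambda$ be its value under $P'$ minus its value under $Q'$. The contributions of $\nu$ cancel, so

$$
\Delta_\lambda=\frac{(1-\lambda\delta)(1-\delta)}{1-\lambda}\Big(1-\lambda+\lambda\psi(\delta)-\psi(\lambda\delta)\Big).
$$

**Step 4 (two equivalent models).** Fix disjoint $m$-sets $\mathcal G_1$ and $\mathcal G_2$. For $k\in\{1,2\}$, let $P'_k$ and $Q'_k$ be the distributions above with $\mathcal H=\mathcal G_k$ and $\mathcal L=\mathcal G_{3-k}$. In model $k$, the reward vectors are i.i.d. from $\frac12(P'_k+Q'_{3-k})$. The two models are equivalent, so the learner's actions have the same law in both.

In model $k$, let $e_+$ be the mean of an arm of $\mathcal G_k$ and $e_-$ the mean of an arm of $\mathcal G_{3-k}$. These numbers do not depend on $k$, and $e_+-e_-=\Delta_\lambda/2$. Every arm of $\mathcal E$ has mean at most $(e_++e_-)/2$. Thus every arm has mean at most $(e_++e_-)/2$ on average over the two models.

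Since $r_t$ is independent of $S_t$, the expected regret against $\mathcal G_k$, averaged over $k$, is at least

$$
mT\Big(e_+-\frac{e_++e_-}2\Big)=\frac{m\Delta_\lambda}4\,T .
$$

Some binary sequence therefore forces at least this much regret.

**Step 5 (choice of parameters).** There are finitely many binary sequences, so we may let $\lambda\to1$. In the limit,

$$
m\Delta_\lambda\to(1-\delta)^2\,m\big(1-\psi(\delta)+\delta\psi'(\delta)\big)=(1-\delta)^2\sum_{l=0}^{m-1}\Pr\big(\mathrm{Bin}(l,\delta)\ge2\big).
$$

For $\delta=1/2$, each term with $l\ge2$ is at least $1/4$. This gives $R_T\ge(m-2)T/64$.

For general $\delta$, the sum is at least

$$
m-\sum_{l\ge0}\big((1-\delta)^l+l\delta(1-\delta)^{l-1}\big)=m-\frac2\delta .
$$

Taking $\delta=1/\sqrt m$ gives, for $m\ge4$,

$$
\frac{R_T}T\ge\frac14\Big(1-\frac2{\sqrt m}\Big)\big(m-2\sqrt m\big)\ge\frac m4-\sqrt m .
$$

For $m=3$, the quantity $m/4-\sqrt m$ is negative and there is nothing to prove. ∎

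## D Proofs of Section 5

**Proof of Theorem 4.** Uniform play gives $G_T\ge(m/K)G_T^*$. Together with Theorem 1, this proves the lower bound on $\alpha^*$. It also proves

$$
V(v)\ge\max\Big\{v^2-\frac vm,\ \frac v{1+\sqrt m},\ \frac{vm}K\Big\},
$$

which implies the lower estimates on $V$.

For the converse, let $n=\lfloor K/m\rfloor\ge K/(2m)$. We show that, for every $\lambda\in(0,1)$,

$$
V(v)\le\Big(\frac v{1-\lambda}+\frac1{\sqrt{\lambda m}}\Big)^2+\frac v{(1-\lambda)n}.\tag{13}
$$

This is trivial unless $\delta:=1/\sqrt{\lambda m}<1$ and $v<1-\lambda$. In that case, fix $d$ with $v/(1-\lambda)<d<1$.

Partition the arms into groups $\mathcal G_1,\dots,\mathcal G_n$, each of size at least $m$. In each round, mark every group independently with probability $d$. Let $p$ equal $1$ on the marked groups and $\delta$ elsewhere. In model $k\in[n]$, draw the rewards from $P(p)$ if $\mathcal G_k$ is marked, and from $Q(p)$ otherwise. By (3), all $n$ models are equivalent.

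The mean of arm $i$ lies in $[(1-\lambda)p(i),p(i)]$ under $P(p)$, and is at most $\delta p(i)$ under $Q(p)$. So, in model $k$:

- an arm in $\mathcal G_k$ has mean between $(1-\lambda)d$ and $d+\delta^2$;
- any other arm has mean at most $(d+\delta)\,\mathbb Ep(i)\le(d+\delta)^2$.

Averaged over $k$, every arm has mean at most $(d+\delta)^2+d/n$. Any learner therefore earns at most $\big((d+\delta)^2+d/n\big)mT$ in some model. In every model, the law of large numbers gives $G_T^*\ge vmT$ with probability tending to one. Hence $V(v)\le(d+\delta)^2+d/n$, and letting $d\downarrow v/(1-\lambda)$ proves (13).

We now choose $\lambda$ in three ways.

1. With $\lambda=m^{-1/3}/2$, inequality (13) gives $V(v)\le v^2+O(m^{-1/3}+m/K)$.
2. With $\lambda=1/2$, it gives $V(v)=O(v^2+vm/K)$ for $v\ge1/\sqrt m$. A learner can simulate the instance in which all rewards are multiplied by $\zeta\in(0,1]$, so $V(\zeta v)\le\zeta V(v)$. This gives $V(v)=O(v/\sqrt m+vm/K)$ for $v<1/\sqrt m$.
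3. With $\lambda=1/3$ and $v=\frac23\sqrt{3/m}$, it gives, for $m\ge2$,

$$
\alpha^*\le\frac{V(v)}v\le6\sqrt{\frac3m}+\frac3{2n}\le\frac{11}{\sqrt m}+\frac{3m}K .
$$

For $m=1$, the last bound is trivial. ∎

**Proof of Theorem 5.** With $\phi\equiv1$, Algorithm 1 uses only the winner's index. Theorem 1 then gives the upper bound on the regret.

For the lower bounds, we use the fact that multiplying a reward vector by $\zeta\in(0,1)$ does not change the law of the index. Fix disjoint $m$-sets $\mathcal G_1$ and $\mathcal G_2$. In model $k$, each reward vector is, with equal probability, the indicator of $\mathcal G_k$ or $\zeta$ times the indicator of $\mathcal G_{3-k}$. The index has the same law in both models. The arms of $\mathcal G_k$ have mean $1/2$, while every arm has mean at most $(1+\zeta)/4$ on average over $k$. Hence $R_T^*\ge(1-\zeta)mT/4$, and we let $\zeta\to0$.

For the ratio, consider models indexed by $k\in[K]$. In each round, one uniformly drawn arm has a nonzero reward, equal to $1$ if that arm is $k$ and to $\zeta$ otherwise. The law of the index does not depend on $k$, and $\mathbb EG_T^*\ge T/K$ in every model. Averaged over $k$, the learner earns at most $mT(1/K^2+\zeta/K)$. Thus $\alpha^*\le m/K+m\zeta$ for every $\zeta>0$, and uniform play attains $m/K$. ∎
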